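\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\sD}{{\mathsf D}}
\newcommand{\W}{\widetilde{W}^{a,b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\keywords{generalized Wasserstein distance, barycenter, Cheeger inequality, minimax rate}
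\subjclass[2020]{49Q22, 62C20, 62R20}

\begin{document}
\title[Isoperimetry and generalized Wasserstein barycenters]{Isoperimetry and minimax exponents for generalized Wasserstein barycenters of random bounded densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the barycenter, for the generalized Wasserstein distance $\W_2$, of a random measure with uniformly bounded density on a convex body $\Omega\subset\R^d$. It is unique whenever the law of the measure has connected support. When this law satisfies a Cheeger inequality for the flat metric $\W_1$, we prove a variance inequality with the optimal exponent $3$. Under the same hypothesis we find, up to a logarithmic factor, the minimax rate in $\W_1$ for estimating the barycenter from $n$ independent copies of the measure. The rate is $n^{-1/3}$ if the densities are also uniformly bounded below. It is $n^{-1/4}$ if they may vanish and $2a<b^2\diam(\Omega)^2$. The exponents do not depend on $d$, and empirical barycenters attain both.
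\end{abstract}
\maketitle

\section{Introduction}
Barycenters in Wasserstein spaces were introduced by Agueh and Carlier in 2011 \cite{AC} and have become a standard way of averaging probability measures. Barycenters of infinitely many measures, that is, of a random measure, were investigated by Kim and Pass \cite{KimP} and by Le Gouic and Loubes \cite{LL}. Following Sturm \cite{Sturm}, one makes their consistency quantitative through a variance inequality, which bounds the growth of the barycenter functional from below. Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} obtained the rate $n^{-1/2}$ for empirical barycenters under regularity assumptions on the optimal maps. Carlier, Delalande and M\'erigot \cite{CDM} obtained a variance inequality and a polynomial rate under assumptions on the densities and their supports only.

To compare measures of different masses, Piccoli and Rossi introduced generalized Wasserstein distances in 2014 \cite{PR14,PR16}. These are closely related to the partial transport problem of Caffarelli and McCann \cite{CM}. In 2019, Chung and Trinh \cite{CT} proved duality, existence and consistency for the corresponding barycenters of finitely many measures, and showed that uniqueness fails. For finitely supported measures, Heinemann, Klatt and Munk \cite{HKM} described these barycenters and found that they become pointwise medians when the penalty is small. Sampling errors on finite spaces are bounded in \cite{HHKSM}. Related barycenters with prescribed mass are studied in \cite{KP,CL,CG}. To our knowledge, no variance inequality or estimation rate has been published for the generalized Wasserstein barycenter of a random density. Before giving our results, we describe the problem.

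Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, let $\lambda$ be Lebesgue measure on $\Omega$, and let $\cM(\Omega)$ be the set of finite nonnegative Borel measures on $\Omega$. We write $|\mu|$ for the mass of $\mu$. For $a,b>0$ and $p\ge1$, the generalized Wasserstein distance in the form used in \cite{CT} is given by
$$\W_p(\mu,\nu)^p=\min_{\gamma}\Big\{a|\mu-\gamma_1|+a|\nu-\gamma_2|+b^p\int|x-y|^p\,d\gamma\Big\},$$
where $\gamma\in\cM(\Omega\times\Omega)$ has marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$. Given a law $P$ on $\cM(\Omega)$ with $\int|\mu|\,dP<\infty$, a \emph{barycenter} of $P$ is a minimizer over $\cM(\Omega)$ of
$$F_P(\nu):=\int\W_2(\mu,\nu)^2\,dP(\mu).$$
For finitely many measures whose supports cover $\Omega$, this is problem $(B)$ of \cite{CT}. We fix $L>1$ and consider the sets
$$\cK:=\{\mu\in\cM(\Omega):\mu\le L\lambda\},\qquad \cK^+:=\{\mu\in\cK:\mu\ge L^{-1}\lambda\},$$
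which are compact for the flat metric $\W_1$.

In the example of non-uniqueness in \cite{CT}, the law consists of two separated halves, just as for a real random variable with several medians. An isoperimetric inequality excludes this quantitatively. We say that a law $P$ on $\cK$ satisfies the \emph{Cheeger inequality} with constant $\kappa>0$ if
\begin{equation}\label{Ch}
\kappa\int\Big|\Psi-\int\Psi\,dP\Big|\,dP\le\int|\nabla\Psi|\,dP
\end{equation}
for every Lipschitz function $\Psi$ on $(\cK,\W_1)$. Here
$$|\nabla\Psi|(\mu):=\limsup_{\mu'\to\mu}\frac{|\Psi(\mu')-\Psi(\mu)|}{\W_1(\mu',\mu)}.$$
This property passes to Lipschitz images. Hence it holds for Lipschitz parametric families with a log-concave law of the parameter \cite{Bob,BH}. By Gaussian isoperimetry, it also holds for the law of $\Xi(Z(x))\,dx$, where $Z$ is any Gaussian random element of $L^2(\Omega)$ and $\Xi:\R\to[0,L]$ is Lipschitz.

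Throughout the paper, $c$ and $C$ are positive constants depending only on $\Omega,a,b,L,\kappa$. Our first result concerns uniqueness and the variance inequality.

\begin{thm}\label{T-var}
Let $P$ be a law on $\cK$.
\begin{enumerate}
\item If the support of $P$ is connected, then $P$ has a unique barycenter.
\item If $P$ satisfies \eqref{Ch}, then it has a unique barycenter $\nu_P$, and for every $\nu\in\cM(\Omega)$,
$$F_P(\nu)-F_P(\nu_P)\ge c\min\big\{\W_1(\nu,\nu_P)^3,\ \W_1(\nu,\nu_P)\big\}.$$
\end{enumerate}
\end{thm}

The exponent $3$ cannot be lowered, even for a fixed law carried by constant densities; see Example \ref{E-cubic}. As a consequence we get a quantitative form of consistency, in which the approximating measures are arbitrary.

\begin{cor}\label{C-stab}
Let $P$ be a law on $\cK$ satisfying \eqref{Ch}, and let $Q$ be a law on $\cM(\Omega)$ with $\int|\mu|\,dQ<\infty$. Let $\eps$ be the $1$-Wasserstein distance between $P$ and $Q$ over $(\cM(\Omega),\W_1)$. Then every barycenter $\nu$ of $Q$ satisfies $\W_1(\nu,\nu_P)\le C(\eps^{1/3}+\eps)$.
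\end{cor}

In the second part of the paper we turn to sampling. Let $\mu_1,\dots,\mu_n$ be independent with law $P$, and let $P_n:=\frac1n\sum_i\delta_{\mu_i}$. Since $\cK$ is infinite dimensional, Corollary \ref{C-stab} need not give any polynomial rate for $Q=P_n$. Our main results are the following two theorems.

\begin{thm}\label{T-upper}
Let $P$ be a law on $\cK$ satisfying \eqref{Ch}, and let $n\ge2$. On an event of probability at least $1-1/n$, the following hold for all $\eps\in[0,1]$ and all $\nu\in\cM(\Omega)$ with $F_{P_n}(\nu)\le\min F_{P_n}+\eps$.
\begin{enumerate}
\item $\W_1(\nu,\nu_P)\le C\big((\log n/n)^{1/4}+\eps^{1/3}\big)$.
\item If $P(\cK^+)=1$, then $\W_1(\nu,\nu_P)\le C\big((\log n/n)^{1/3}+\eps^{1/3}\big)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T-lower}
Let $\kappa>0$, $n\ge1$, and let $\hat\nu:\cK^n\to\cM(\Omega)$ be any Borel map.
\begin{enumerate}
\item If $2a<b^2\diam(\Omega)^2$, there is a law $P$ on $\cK$ satisfying \eqref{Ch} for which $\W_1(\hat\nu(\mu_1,\dots,\mu_n),\nu_P)\ge cn^{-1/4}$ with probability at least $1/4$.
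\item For all $a,b>0$, there is a law $P$ on $\cK^+$, carried by smooth densities and satisfying \eqref{Ch}, for which $\W_1(\hat\nu(\mu_1,\dots,\mu_n),\nu_P)\ge cn^{-1/3}$ with probability at least $1/4$.
\end{enumerate}
\end{thm}

A generalized Wasserstein barycenter combines a Wasserstein barycenter with a median. Each of these has the rate $n^{-1/2}$ in regular models, but by Theorem \ref{T-lower} no estimator of the combination has this rate uniformly over our classes. The parameter $\eps$ in Theorem \ref{T-upper} accounts for numerical errors and for discretization of the $\mu_i$. We do not know whether the logarithms are needed. When $2a\ge b^2\diam(\Omega)^2$ and the densities may vanish, our results only place the minimax exponent between $1/4$ and $1/3$.

The proofs rest on the duality formula of \cite{CT}. Near a given point, a measure whose dual potential is large controls a competitor $\nu$ from above, and a measure whose potential is small controls it from below. In each case there is an error equal to the mass left unmatched. Isoperimetry provides many measures of each kind which are close to the other kind, and for these the unmatched mass is small. To reach the exponent $1/3$, we also decompose the potentials according to their distance from the two obstacles in the dual problem.

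Section 2 contains the duality formulas and a concentration lemma. Theorem \ref{T-var} and Corollary \ref{C-stab} are proved in section 3, Theorem \ref{T-upper} in section 4, and Theorem \ref{T-lower} in section 5.

\section{Preliminaries}
We use the following formulas. The second one is due to Piccoli and Rossi \cite{PR16}; for the first one see also \cite{CM}.

\begin{proposition}[{\cite[Corollary 1.3]{CT}}]\label{P-dual}
Let $\mu,\nu\in\cM(\Omega)$.
\begin{enumerate}
\item $\W_2(\mu,\nu)^2$ is the supremum of $\int\varphi_1\,d\mu+\int\varphi_2\,d\nu$ over continuous functions $\varphi_1,\varphi_2:\Omega\to[-a,a]$ with $\varphi_1(x)+\varphi_2(y)\le b^2|x-y|^2$.
\item $\W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $b$-Lipschitz functions $f$ with $|f|\le a$.
\end{enumerate}
\end{proposition}

We dilate $\Omega$ by $b/\sqrt{2a}$ and rescale masses so that densities are preserved. Up to a constant factor in $F_P$, this reduces the problem to $a=1/2$ and $b=1$, which we assume from now on. The condition in Theorem \ref{T-lower} (1) becomes $\diam\Omega>1$. Changing constants, including $\kappa$, we also replace the flat metric by the equivalent norm
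$$\|\sigma\|:=\sup\Big\{\int f\,d\sigma:\ |f|\le1,\ f\text{ is $1$-Lipschitz}\Big\}.$$
All balls are closed, and $\osc v:=\max_\Omega v-\min_\Omega v$.

For continuous $v:\Omega\to[0,1]$ we put
$$v^c(x):=\max_{y\in\Omega}\{1-|x-y|^2-v(y)\},\qquad x\in\R^d.$$
Let $\cV$ be the compact convex set of $(2\diam\Omega)$-Lipschitz functions $\Omega\to[0,1]$. On $\Omega$ we have $v^c\in\cV$, $v^{cc}\le v$ and $v^{ccc}=v^c$. Proposition \ref{P-dual} gives
$$W(\mu,\nu):=\widetilde W_2^{1/2,1}(\mu,\nu)^2=\tfrac12(|\mu|+|\nu|)-G(\mu,\nu),$$
where
\begin{equation}\label{G}
G(\mu,\nu):=\max_{\gamma_1\le\mu,\,\gamma_2\le\nu}\int(1-|x-y|^2)\,d\gamma=\min_{v\in\cV}\Big\{\int v^c\,d\mu+\int v\,d\nu\Big\}.
\end{equation}
In particular, $G$ and $W$ are $C$-Lipschitz in each variable for $\|\cdot\|$. Put $M:=L|\lambda|$. We have $W(\mu,0)=|\mu|/2$ and $W(\mu,\nu)\ge(|\nu|-|\mu|)/2$. So for every law $Q$ on $\cK$,
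\begin{equation}\label{mass}
F_Q(\nu)\le\inf F_Q+\eps\quad\Longrightarrow\quad|\nu|\le2M+2\eps .
\end{equation}
Barycenters of $Q$ therefore exist by compactness.

We call $(u,v)$ a \emph{conjugate pair} if $v|_\Omega\in\cV$, $u=v^c$ and $v=u^c$. The functions $U:=u+|\cdot|^2$ and $V:=v+|\cdot|^2$ are then convex on $\R^d$, and
$$\Delta(x,y):=u(x)+v(y)-1+|x-y|^2=U(x)+V(y)-1-2x\cdot y$$
is nonnegative on $\Omega\times\Omega$. If it vanishes at $(x,y)\in\Omega\times\Omega$, then $2y\in\partial U(x)$ and $2x\in\partial V(y)$.

To an optimal plan $\gamma$ in \eqref{G} we associate the unmatched measures and the completed plan
$$\alpha:=\mu-\gamma_1,\qquad\beta:=\nu-\gamma_2,\qquad\hat\gamma:=\gamma+(\mathrm{id},\mathrm{id})_\sharp\alpha .$$
The marginals of $\hat\gamma$ are $\mu$ and $\nu+\alpha-\beta$. Since $u(x)=\Delta(x,x)+1-v(x)$, every conjugate pair satisfies
\begin{equation}\label{gap}
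\int u\,d\mu+\int v\,d\nu-G(\mu,\nu)=\int\Delta\,d\hat\gamma+\int(1-v)\,d\alpha+\int v\,d\beta .
\end{equation}
If the pair is optimal, then $\Delta=0$ $\hat\gamma$-a.e., $\alpha$ is carried by $\{v=1\}$, and $\beta$ is carried by $\{v=0\}$.

We use \eqref{Ch} only through its consequence
\begin{equation}\label{Ch2}
\kappa\min\{P(\Psi=0),P(\Psi=1)\}\le\int|\nabla\Psi|\,dP .
\end{equation}
We denote by $\chi$ the continuous function equal to $0$ on $(-\infty,1/3]$, equal to $1$ on $[2/3,\infty)$, and affine in between. Finally, we put $\tau:=\log n/n$.

\begin{lem}\label{L-conc}
Let $n\ge2$, let $\cS\subset\cK$ be Borel, and let $p:=P(\cS)$. Let $(\psi_\mu)$ be a Borel family of $1$-Lipschitz functions on $\Omega$ such that $|\psi_\mu|\le\ell$, and $\psi_\mu=0$ for $\mu\notin\cS$. With probability at least $1-n^{-d-2}$,
\begin{enumerate}
\item $p\le2P_n(\cS)+C\tau$;
\item there is a $1$-Lipschitz function $\psi$ with $|\psi|\le\ell$ such that
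$$\Big\|\int\psi_\mu\,d(P_n-P)(\mu)-C\sqrt{(p+\tau)\tau}\;\psi\Big\|_\infty\le C/n .$$
\end{enumerate}
\end{lem}
\begin{proof}
Take a $1/n$-net of $\Omega$ with at most $Cn^d$ points. For distinct $y,y'$ in the net, the random variables $1_\cS(\mu)$, $\psi_\mu(y)/\ell$ and $(\psi_\mu(y)-\psi_\mu(y'))/|y-y'|$ are bounded by $1$ and have second moment at most $p$. By Bernstein's inequality and a union bound, with the stated probability all their empirical means are within $C\sqrt{(p+\tau)\tau}$ of their expectations. This gives (1). For (2), define $\psi$ on the net so that the difference vanishes there, extend it as a $1$-Lipschitz function, and truncate at $\pm\ell$. The difference is $C$-Lipschitz and vanishes on the net.
\end{proof}

\section{Uniqueness and a variance inequality}
We fix a law $P$ on $\cK$ and a barycenter $\nu_P$, not yet known to be unique. The first lemma adapts the dual characterizations of barycenters in \cite{AC,CT,CDM}.

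\begin{lem}\label{L-pot}
There are a Borel set $\cK_0\subset\supp P$ with $P(\cK_0)=1$ and a Borel family of conjugate pairs $(u_\mu,v_\mu)$, $\mu\in\cK_0$, optimal for $G(\mu,\nu_P)$, such that $\bar v:=\int v_\mu\,dP(\mu)$ satisfies $\bar v\le1/2$ on $\R^d$ and $\bar v=1/2$ on $\supp\nu_P$.
\end{lem}
\begin{proof}
Consider
$$H(\Pi,\nu):=\int\Big(\int v^c\,d\mu+\int v\,d\nu\Big)d\Pi(\mu,v)-\tfrac12|\nu|,$$
where $\Pi$ is a law on $\cK\times\cV$ with first marginal $P$, and $|\nu|\le3M$. Both variables range over compact convex sets, and $H$ is continuous and affine in each. By \eqref{G} and measurable selection, $\min_\Pi H(\Pi,\nu)=\frac12\int|\mu|\,dP-F_P(\nu)$. The minimax theorem thus gives $\Pi$ such that $(\Pi,\nu_P)$ is a saddle point.

For $\Pi$-a.e. $(\mu,v)$, the function $v$ is optimal for $G(\mu,\nu_P)$. The optimal functions form a closed convex set, so the conditional mean $v_\mu$ of $v$ given $\mu$ is optimal for $P$-a.e. $\mu$. Moreover, $\nu_P$ maximizes $\int(\bar v-\frac12)\,d\nu$ over $|\nu|\le3M$, while $|\nu_P|\le2M$. Hence $\bar v\le1/2$ on $\Omega$, with equality on $\supp\nu_P$.

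Now replace $v_\mu$ by $v_\mu^{cc}\le v_\mu$. By optimality, this does not change $v_\mu$ on $\supp\nu_P$. The bound on $\bar v$ extends to $\R^d$, because projecting a point onto $\Omega$ does not increase its distance to any point of $\Omega$.
\end{proof}

Let $\nu\in\cM(\Omega)$ and $\sigma:=\nu-\nu_P$. For $\mu\in\cK_0$ and a law $Q$ on $\cK_0$, we define the nonnegative quantities
\begin{align*}
D_\mu&:=\int u_\mu\,d\mu+\int v_\mu\,d\nu-G(\mu,\nu),\\
\cE_Q&:=\int D_\mu\,dQ(\mu)+\int(\tfrac12-\bar v)\,d\nu .
\end{align*}
We have $W(\mu,\nu)-W(\mu,\nu_P)=D_\mu+\int(\frac12-v_\mu)\,d\sigma$, and therefore
\begin{equation}\label{excess}
F_Q(\nu)-F_Q(\nu_P)=\cE_Q-\int\Big(\int v_\mu\,d(Q-P)(\mu)\Big)d\sigma .
\end{equation}

Given $\mu\in\cK_0$, we choose optimal plans $\gamma$ for $G(\mu,\nu_P)$ and $\gamma'$ for $G(\mu,\nu)$. Let $\alpha,\beta,\hat\gamma$ and $\alpha',\beta',\hat\gamma'$ be the associated measures. Then
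\begin{equation}\label{split}
\sigma=(\hat\gamma'_2-\hat\gamma_2)+\beta'-\alpha'+\alpha-\beta .
\end{equation}
With $\Delta$ formed from $(u_\mu,v_\mu)$, we also define a measure on $\Omega$ by
$$\sD_\mu:=(\Delta\hat\gamma')_1+(\Delta\hat\gamma')_2+(1-v_\mu)\alpha'+v_\mu\beta' .$$
By \eqref{gap}, its mass is at most $2D_\mu$.

The next lemma uses the fact that the gradient of a convex function has small local oscillation on average. This fact was applied to stability in optimal transport in \cite{CDM2}.

\begin{lem}\label{L-transport}
Let $\mu\in\cK_0$, and let $B,B^*$ be balls of radii $\ell,R$. Let $\pi$ be a measure on triples $(x,y,y')$ whose $(x,y)$-marginal is $\hat\gamma$ and whose $(x,y')$-marginal is $\hat\gamma'$. If $\psi$ is $1$-Lipschitz on $\Omega$ and vanishes on $\Omega\setminus B$, then
$$\int_{\{x\in B^*\}}|\psi(y')-\psi(y)|\,d\pi\le C\sqrt{\ell R^{d-1}\sD_\mu(B^*)} .$$
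In particular, $\|\hat\gamma'_2-\hat\gamma_2\|\le C\sqrt{D_\mu}$.
\end{lem}
\begin{proof}
Consider a triple with $\Delta(x,y)=0$ and $\psi(y)\ne\psi(y')$, and write $[y,y']\cap B=[y_1,y_2]$. Then $|\psi(y')-\psi(y)|\le|y_1-y_2|$. Since $\Delta(x,\cdot)$ is convex, $\Delta(x,y_i)\le\Delta(x,y')$ for $i=1,2$. The convex function
$$U_B(x):=\max_{z\in B\cap\Omega}\{1+2x\cdot z-V(z)\}$$
is at most $U$. So for all $e\in\R^d$,
$$U_B(x+e)\ge U(x)-\Delta(x,y_i)+2e\cdot y_i\ge U_B(x)-\Delta(x,y')+2e\cdot y_i .$$
Let $\eta>0$ and let $e_j$ be a coordinate vector. Adding two such inequalities gives
$$2\eta|e_j\cdot(y_1-y_2)|\le U_B(x+\eta e_j)+U_B(x-\eta e_j)-2U_B(x)+2\Delta(x,y').$$
The subgradients of $U_B$ lie in a ball of radius $2\ell$. Hence the nonnegative second difference on the right has integral at most $4\ell\eta^2$ on each line parallel to $e_j$. We sum over $j$ and use $\mu\le L\lambda$. The integral in the statement is then at most $C(\ell R^{d-1}\eta+\sD_\mu(B^*)/\eta)$, and we optimize in $\eta$. For the last assertion, take $B=B^*\supset\Omega$.
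\end{proof}

\begin{proposition}\label{P-anchor}
There is a family of at most $C$ pairs of Borel sets $\cA_j^+,\cA_j^-$, with $\cA_j^+\cup\cA_j^-=\cK_0$ and $P(\cA_j^\pm)\ge1/6$, having the following property. Let $t,\theta\in(0,1]$, and let $Q$ be a law on $\cK_0$ giving mass at least $\theta$ to each of the sets
$$\cA_j^\pm(t):=\{\mu\in\cA_j^\pm:\dist(\mu,\cA_j^\mp)\le t\}.$$
Then for every $\nu\in\cM(\Omega)$,
$$\|\nu-\nu_P\|\le C\big(t+\sqrt{\cE_Q/\theta}+\cE_Q/\theta\big).$$
\end{proposition}
\begin{proof}
Take a finite Lipschitz partition of unity on $\Omega$, subordinate to balls $B_j$ with centers $z_j\in\Omega$ on which each function of $\cV$ varies by at most $1/16$. Splitting a test function into its positive and negative parts, we see that it suffices to bound $|\int\psi\,d\sigma|$ when $0\le\psi\le1$, $\psi$ is $C$-Lipschitz, and $\psi$ vanishes outside some $B_j$.

If $\bar v(z_j)<3/8$, then $\bar v\le7/16$ on $B_j\cap\Omega$. Thus $\nu_P(B_j)=0$ and $\nu(B_j)\le16\cE_Q$, which is enough. For the other indices we put
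$$\cA_j^+:=\{\mu\in\cK_0:v_\mu(z_j)\ge1/4\},\qquad\cA_j^-:=\{\mu\in\cK_0:v_\mu(z_j)\le3/4\}.$$
Since $3/8\le\bar v(z_j)\le1/2$, both sets have probability at least $1/6$. On $B_j\cap\Omega$ we have $v_\mu\ge3/16$ for $\mu\in\cA_j^+$, and $1-v_\mu\ge3/16$ for $\mu\in\cA_j^-$.

Let $\mu,\mu'\in\cK_0$. We apply \eqref{gap} to the measures $\mu,\nu_P$ and the pair $(u_{\mu'},v_{\mu'})$. As this pair is optimal for $G(\mu',\nu_P)$, the unmatched measures $\alpha,\beta$ attached to $\mu$ satisfy
\begin{equation}\label{cross}
\begin{split}
\int(1-v_{\mu'})\,d\alpha+\int v_{\mu'}\,d\beta&\le\int u_{\mu'}\,d(\mu-\mu')+G(\mu',\nu_P)-G(\mu,\nu_P)\\
&\le C\|\mu-\mu'\|.
\end{split}
\end{equation}
If $\mu\in\cA_j^+(t)$, then \eqref{cross} with $\mu'\in\cA_j^-$ gives $\alpha(B_j)\le Ct$, and \eqref{gap} gives $\beta'(B_j)\le CD_\mu$. By \eqref{split} and Lemma \ref{L-transport},
$$\int\psi\,d\sigma\le C\sqrt{D_\mu}+\beta'(B_j)+\alpha(B_j)\le C\big(\sqrt{D_\mu}+D_\mu+t\big).$$
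If $\mu\in\cA_j^-(t)$, we get in the same way $\beta(B_j)\le Ct$ and $\alpha'(B_j)\le CD_\mu$, and so the same bound holds for $-\int\psi\,d\sigma$. Each of the two sets contains some $\mu$ with $D_\mu\le\cE_Q/\theta$, and the result follows.
\end{proof}

\begin{lem}\label{L-iso}
If $P$ satisfies \eqref{Ch}, then $P(\cA_j^\pm(t))\ge ct$ for $t\in(0,1]$. If $\supp P$ is connected, then $P(\cA_j^\pm(t))>0$ for $t\in(0,1]$.
\end{lem}
\begin{proof}
By symmetry we treat the sign $+$. Put $g:=\dist(\cdot,\cA_j^-)$ and $p:=P(\cA_j^+(t))$. Then $P(g=0)\ge1/6$, $P(g>t)\ge1/6-p$ and $P(0<g\le t)\le p$. Applying \eqref{Ch2} to $\chi(g/t)$ gives $\kappa(1/6-p)\le3p/t$, which proves the first claim. If $p=0$, then on $\supp P$ the continuous function $g$ takes the value $0$ and a value above $t$, but no value in $(0,t)$. So $\supp P$ is not connected.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-var}]
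By \eqref{excess}, $\cE_P=F_P(\nu)-F_P(\nu_P)$. If $\nu$ is a barycenter, then $\cE_P=0$. Under either hypothesis, Proposition \ref{P-anchor} and Lemma \ref{L-iso} give $\|\nu-\nu_P\|\le Ct$ for all $t\in(0,1]$, so $\nu=\nu_P$. If \eqref{Ch} holds and $\cE_P>0$, we take $t=\min\{1,\cE_P^{1/3}\}$ and $\theta=ct$. This gives $\|\nu-\nu_P\|\le C(\cE_P^{1/3}+\cE_P)$, which is the variance inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-stab}]
Since $W$ is Lipschitz in its first variable, $|F_P-F_Q|\le C\eps$ on $\cM(\Omega)$. Hence $F_P(\nu)-F_P(\nu_P)\le C\eps$, and Theorem \ref{T-var} applies.
\end{proof}

\section{Convergence of empirical barycenters}
In this section $P$ satisfies \eqref{Ch}. We put $h_\mu:=\min\{v_\mu,1-v_\mu\}$. We begin with a density bound of the type known for Wasserstein barycenters \cite{AC,KimP}.

\begin{lem}\label{L-density}
We have $\nu_P\le C\lambda$.
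\end{lem}
\begin{proof}
Let $y\in\supp\nu_P$ and let $r>0$ be small. With $V_\mu:=v_\mu+|\cdot|^2$, put
$$Z_\mu:=\sum_{j=1}^d\big(V_\mu(y+re_j)+V_\mu(y-re_j)-2V_\mu(y)\big)\ge0 .$$
As $\bar v$ attains its maximum $1/2$ at $y$, we have $\int Z_\mu\,dP\le2dr^2$ and $P(v_\mu(y)\ge1/4)\ge1/3$. So some $\mu\in\cK_0$ satisfies both $Z_\mu\le8dr^2$ and $v_\mu(y)\ge1/4$.

Let $q\in\partial V_\mu(y)$. The nonnegative convex function $V_\mu-V_\mu(y)-q\cdot(\cdot-y)$ is at most $Z_\mu$ at the points $y\pm re_j$, and hence on $B(y,r/\sqrt d)$. Therefore all subgradients of $V_\mu$ on $B:=B(y,r/(2\sqrt d))$ are within $Cr$ of $q$. For small $r$ we have $v_\mu>0$ on $B\cap\Omega$, so $\beta(B)=0$ and
$$\nu_P(B)=\gamma_2(B)\le\mu(B(q/2,Cr))\le Cr^d .$$
A covering argument finishes the proof.
\end{proof}

The next proof compares the volumes of a thin tube and of its image, in the spirit of Loeper \cite{Loe}.

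\begin{lem}\label{L-grad}
There is a constant $\Lambda\in[1,C]$ such that, for $\mu\in\cK_0\cap\cK^+$, we have $|\nabla v_\mu|\le2\Lambda\sqrt{h_\mu}$ a.e. in $\Omega$. Consequently $\sqrt{h_\mu}$ is $\Lambda$-Lipschitz on $\Omega$.
\end{lem}
\begin{proof}
We drop the index $\mu$. Consider an interior point of differentiability of $v$, which we take as the origin. Choose $x_0\in\Omega$ with $\Delta(x_0,0)=0$. Then $\nabla v(0)=2x_0$, and $|x_0|^2=1-v(0)-u(x_0)\le1-v(0)$.

It remains to prove that $|x_0|\le Cs$ whenever $0<s\le1$ and $v(0)\le s^2$. On $\R^d$ we have $1-s^2\le U\le1+|\cdot|^2$, and also $U(x_0)=1-v(0)$. So $|U-1|\le s^2$ on the convex hull of $x_0$ and $B(0,s)$. This hull contains the $s/2$-neighborhood of the segment $[0,x_0/2]$. Hence on the $s/4$-neighborhood $T$ of this segment, all subgradients of $U$ have norm at most $8s$. Thus $\hat\gamma$ sends $T$ into $B(0,4s)$, and Lemma \ref{L-density} gives
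$$\mu(T)\le\hat\gamma_2(B(0,4s))\le(\nu_P+\mu)(B(0,4s))\le Cs^d .$$
On the other hand, $\lambda(B(x,r))\ge cr^d$ for $x\in\Omega$ and $r\le1$, by convexity. Since $\mu\in\cK^+$, this gives $\mu(T)\ge c|x_0|s^{d-1}$.
\end{proof}

For a ball $B$ of radius $\ell$, let $N(B)$ be the supremum of $|\int\psi\,d\sigma|$ over $1$-Lipschitz functions $\psi$ on $\Omega$ which vanish outside $B$ and satisfy $|\psi|\le\ell$. We put $\omega:=\nu+\nu_P$, so that $N(B)\le\ell\,\omega(B)$.

\begin{lem}\label{L-local}
Let $\mu\in\cK_0$, $B=B(z,\ell)$ and $K\ge1$. Suppose that on $B(z,2\ell)\cap\Omega$ we have $h_\mu\ge\ell^2$ and $v_\mu$ varies by at most $K\ell^2$. Then, with $B^*:=B(z,(K+3)\ell)$ and a constant $C_K$ depending also on $K$,
$$N(B)^2\le C_K\big(\ell^d+\omega(B)\big)\,\sD_\mu(B^*).$$
\end{lem}
\begin{proof}
Let $y\in B\cap\Omega$ and $x\in\Omega\setminus B^*$, and let $\tilde y$ be the point of $[y,x]$ at distance $\ell$ from $y$. Then
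$$\Delta(x,y)\ge\Delta(x,y)-\Delta(x,\tilde y)=v_\mu(y)-v_\mu(\tilde y)+2\ell|x-y|-\ell^2\ge\ell^2 .$$
Let $\psi$ be admissible for $N(B)$, and let $\pi$ be as in Lemma \ref{L-transport}. For $\pi$-a.e. triple with $x\notin B^*$, it follows that $y\notin B$ and $|\psi(y')|\le1_B(y')\Delta(x,y')/\ell$. Moreover, $\alpha(B)=\beta(B)=0$ and $(\alpha'+\beta')(B)\le\sD_\mu(B)/\ell^2$. So \eqref{split} and Lemma \ref{L-transport} yield
$$N(B)\le C_K\sqrt{\ell^d\,\sD_\mu(B^*)}+2\sD_\mu(B^*)/\ell .$$
If the first term is the larger, we square this inequality. Otherwise we multiply it by $N(B)\le\ell\,\omega(B)$.
\end{proof}

The potential $v_\mu$ may jump as $\mu$ varies. On $\cK^+$, however, it can only jump by a constant.

\begin{lem}\label{L-cont}
Suppose that $P(\cK^+)=1$, and let $z,z'\in\Omega$. Each of the functions
$$\mu\mapsto v_\mu(z)-v_\mu(z'),\qquad\mu\mapsto v_\mu(z)-\min_\Omega v_\mu,\qquad\mu\mapsto\max_\Omega v_\mu-v_\mu(z),$$
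as well as $\mu\mapsto\osc v_\mu$, differs on $\cK_0$ by at most $1/100$ from a $C$-Lipschitz function on $\cK$.
\end{lem}
\begin{proof}
Let $\mu\in\cK^+$ and $\rho\in\cM(\Omega)$, and let $(u,v)$, $(u',v')$ be optimal conjugate pairs for $G(\mu,\rho)$. For a completed optimal plan $\hat\gamma$, we have $\nabla U(x)=2y=\nabla U'(x)$ $\hat\gamma$-a.e. Hence $\nabla u=\nabla u'$ a.e. in $\Omega$. Thus $u-u'$ is constant on $\Omega$, and so is $v-v'$.

The sets $\cK^+$ and $\{|\rho|\le2M\}$ and the set of conjugate pairs are compact, and optimality passes to limits. So there is $r>0$, depending only on $\Omega$ and $L$, such that $\osc(v_\mu-v_{\mu'})\le1/100$ whenever $\mu,\mu'\in\cK_0$ and $\|\mu-\mu'\|\le r$. Each function $g$ in the statement therefore satisfies $|g|\le1$, and $|g(\mu)-g(\mu')|\le1/100$ for such pairs. The function $\inf_{\mu'\in\cK_0}\{g(\mu')+\frac2r\|\cdot-\mu'\|\}$ is the required approximation.
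\end{proof}

We put $q(z):=P(h_\mu(z)\ge1/64)$ and $m(\mu):=|\mu|-|\nu_P|$. For $t\in(0,1]$, let
\begin{align*}
\cJ^+(t)&:=\{\mu\in\cK_0:m(\mu)\le t,\ \min_\Omega v_\mu\ge1/100\},\\
\cJ^-(t)&:=\{\mu\in\cK_0:m(\mu)\ge-t,\ \max_\Omega v_\mu\le99/100\}.
\end{align*}
For $\mu\in\cJ^\pm(t)$, the function $v_\mu\mp1/100$ belongs to $\cV$. Using it in \eqref{G} gives
\begin{equation}\label{shift}
100D_\mu\ge\pm(|\nu|-|\mu|)\ge\pm\sigma(\Omega)-t .
\end{equation}

\begin{lem}\label{L-jump}
Suppose that $P(\cK^+)=1$.
\begin{enumerate}
\item For $z,z'\in\Omega$, we have $P(|v_\mu(z)-v_\mu(z')|>31/32)\le C(q(z)+q(z'))$.
\item There is a constant $q_*\ge c$ with the following property. If $q(z)\le q_*$ and $\bar v(z)\ge2/5$ for some $z\in\Omega$, then $P(\cJ^\pm(t))\ge ct$ for all $t\in(0,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $g(\mu):=v_\mu(z)-v_\mu(z')$ and $q:=q(z)+q(z')$. We may assume $q\le1/10$. Let $\tilde g$ be the approximation of $g$ from Lemma \ref{L-cont}, and put $\Psi:=\chi(\tilde g)$. Outside a set of probability at most $q$, the function $g$ is at distance less than $1/32$ from $\{-1,0,1\}$. Hence $\int|\nabla\Psi|\,dP\le Cq$. Since $g\ge-1$ and $\int g\,dP\le1/2$, we have $P(g>31/32)\le4/5$. So $P(\Psi=0)\ge1/5-q\ge1/10$. Now \eqref{Ch2} gives $P(g>31/32)\le P(\Psi=1)\le Cq$. Exchanging $z$ and $z'$ proves (1).

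(2) Taking $q_*\le1/10$, we deduce from $2/5\le\bar v(z)\le1/2$ that the events $\{v_\mu(z)<1/64\}$ and $\{v_\mu(z)>63/64\}$ both have probability at least $1/4$. Since $m(\mu)=|\alpha|-|\beta|$, we have $\max v_\mu=1$ if $m(\mu)>0$, and $\min v_\mu=0$ if $m(\mu)<0$.

Put $g_0:=v_\mu(z)-\min v_\mu$ and $g_1:=1-\osc v_\mu$. Thus $g_1=\min v_\mu$ when $m>0$. Let $\tilde g_0,\tilde g_1$ be the approximations from Lemma \ref{L-cont}, and define
$$f:=\tilde g_0+\big(\tilde g_1-\tfrac2{100}\big)_+\,\chi(m/t),\qquad\Psi:=\chi(f).$$
Then $|\nabla\Psi|\le C/t$ everywhere. Let $\mu\in\cK_0\setminus\cJ^+(t)$. There are three cases.
\begin{itemize}
\item If $m(\mu)>t$, then $\chi(m/t)=1$ near $\mu$, and $v_\mu(z)=g_0+g_1$.
\item If $0<m(\mu)\le t$, then $g_1=\min v_\mu<1/100$, so the coefficient of $\chi(m/t)$ vanishes at $\mu$.
\item If $m(\mu)\le0$, then $\chi(m/t)=0$ near $\mu$, and $\min v_\mu<1/100$.
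\end{itemize}
In each case $|\nabla f|(\mu)\le C$ and $|f(\mu)-v_\mu(z)|\le4/100$. If in addition $h_\mu(z)<1/64$, then $\Psi$ is constant near $\mu$, equal to the integer nearest to $v_\mu(z)$. With $p:=P(\cJ^+(t))$, inequality \eqref{Ch2} therefore gives
$$\kappa(1/4-p)\le Cq_*+Cp/t .$$
Choosing $q_*$ so that $Cq_*\le\kappa/8$, we get $p\ge ct$. For $\cJ^-(t)$, replace $v_\mu$ by $1-v_\mu$ and $m$ by $-m$.
\end{proof}

We now have all the ingredients for the upper bounds.

\begin{proof}[Proof of Theorem \ref{T-upper}]
By \eqref{mass}, every $\nu$ under consideration satisfies $|\omega|\le C$, and so $\|\sigma\|\le C$. We may therefore assume that $n$ is larger, and $\eps$ smaller, than suitable constants.

Below we apply Lemma \ref{L-conc} at most $Cn^{d/2}$ times, to sets and families that depend neither on the sample nor on $\nu$ and $\eps$. We work on the event where all these applications succeed. Its probability is at least $1-1/n$.

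Write $\cE:=\cE_{P_n}$ and $\xi:=\int v_\mu\,d(P_n-P)(\mu)$. By \eqref{excess},
\begin{equation}\label{basic}
\cE\le\eps+\int\xi\,d\sigma .
\end{equation}
Let $t\in[\sqrt\tau,1]$ be a power of $2$. By Lemmas \ref{L-iso} and \ref{L-conc} (1), $P_n(\cA_j^\pm(t))\ge ct$. Since $\|\sigma\|\le C$, Proposition \ref{P-anchor} gives
\begin{equation}\label{emp}
\|\sigma\|\le C\big(t+\sqrt{\cE/t}\big).
\end{equation}

(1) Lemma \ref{L-conc} (2), applied to $v_\mu/C$ with $p=\ell=1$, gives $\int\xi\,d\sigma\le C\sqrt\tau\|\sigma\|+C/n$. Choose $t$ comparable to $\tau^{1/4}+\eps^{1/3}$. Then \eqref{basic} gives $\cE\le C(t^3+t^2\|\sigma\|)$, and \eqref{emp} gives $\|\sigma\|\le Ct+C\sqrt{t\|\sigma\|}$. Hence $\|\sigma\|\le Ct$.

(2) We will show that
\begin{equation}\label{fast}
\cE\le C(\tau+\eps).
\end{equation}
The claim then follows from \eqref{emp} with $t$ comparable to $(\tau+\eps)^{1/3}$.

\emph{Step 1: an estimate at each scale.} Let $k_n$ be the least integer with $4^{k_n}\ge n$, and let $1\le k\le k_n$. Put $\ell_k:=2^{-k}/(100\Lambda)$, and let $Z_k$ be a maximal $\ell_k/2$-separated subset of $\Omega$. For $z\in Z_k$, write $B_z:=B(z,\ell_k)$ and
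$$\cS_z:=\big\{\mu\in\cK_0:2^{-k-2}\le\sqrt{h_\mu(z)}\le2^{-k+1}\big\},\qquad p_z:=P(\cS_z).$$
We suppress the dependence of these objects on $k$. Let $(f_z)_{z\in Z_k}$ be a partition of unity on $\Omega$ such that $f_z$ is $C/\ell_k$-Lipschitz and vanishes outside $B_z$.

By Lemma \ref{L-grad}, every $\mu\in\cS_z$ satisfies the hypotheses of Lemma \ref{L-local} on $B_z$, with a constant $K\le C$. Let $\sD:=\frac1n\sum_i\sD_{\mu_i}$, a measure of mass at most $2\cE$. We sum the conclusion of that lemma over the $\mu_i\in\cS_z$. Using $p_z\le2P_n(\cS_z)+C\tau$ and $N(B_z)\le\omega(B_z)$, we get
$$(p_z+\tau)N(B_z)^2\le C\big(\ell_k^d+\omega(B_z)\big)\big(\sD(B_z^*)+\tau\,\omega(B_z)\big).$$
The balls $B_z^*$ have bounded overlap, and there are at most $C\ell_k^{-d}$ of them. By the Cauchy--Schwarz inequality,
\begin{equation}\label{scale}
\sum_{z\in Z_k}\sqrt{p_z+\tau}\;N(B_z)\le C\sqrt{\cE+\tau}.
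\end{equation}

Now let $(\phi_\mu)$ be a Borel family of $C\ell_k$-Lipschitz functions on $\Omega$ with $|\phi_\mu|\le C\ell_k^2$. Suppose that, for each $z\in Z_k$, the function $\phi_\mu$ vanishes on $B_z\cap\Omega$ unless $\mu$ lies in a set of probability at most $Cp_z$. We apply Lemma \ref{L-conc} (2) to $\phi_\mu/(C\ell_k)$ times the indicator of that set, and multiply the result by $f_z$. The product $f_z\psi/C$ is admissible for $N(B_z)$. Summing over $z$ and using \eqref{scale} and $1/n\le\tau$, we obtain
\begin{equation}\label{piece}
\Big|\int\Big(\int\phi_\mu\,d(P_n-P)(\mu)\Big)d\sigma\Big|\le C\ell_k\sqrt{\tau(\cE+\tau)} .
\end{equation}

\emph{Step 2: decomposition of the potentials.} Let $\Theta_k:[0,1]\to[0,1]$ be the continuous function equal to $0$ on $[0,4^{-k}/2]$, to the identity on $[4^{-k},1-4^{-k}]$, to $1$ on $[1-4^{-k}/2,1]$, and affine on the two remaining intervals. For $z\in Z_1$ we have $p_z=q(z)$. Let $z_0$ minimize $q$ on $Z_1$, and write
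\begin{align*}
v_\mu={}&\Theta_1(v_\mu(z_0))+\big[\Theta_1(v_\mu)-\Theta_1(v_\mu(z_0))\big]\\
&+\sum_{k=1}^{k_n-1}(\Theta_{k+1}-\Theta_k)(v_\mu)+\big[v_\mu-\Theta_{k_n}(v_\mu)\big].
\end{align*}
The last bracket is bounded by $1/n$.

The $k$th term of the sum vanishes unless $4^{-k}/8\le h_\mu\le4^{-k}$. By Lemma \ref{L-grad}, it is $C\ell_k$-Lipschitz, bounded by $C\ell_k^2$, and zero on $B_z\cap\Omega$ for $\mu\notin\cS_z$. So \eqref{piece} applies to it.

Consider the first bracket on $B_z\cap\Omega$, where $z\in Z_1$. If $\mu\notin\cS_z$, then $h_\mu<1/8$ on this set, so $\Theta_1(v_\mu)$ is identically $0$ or identically $1$ there. Hence the bracket vanishes there unless $\mu\in\cS_z\cup\cS_{z_0}$ or $|v_\mu(z)-v_\mu(z_0)|>31/32$. By Lemma \ref{L-jump} (1) and the choice of $z_0$, this exceptional set has probability at most $Cp_z$. So \eqref{piece} applies with $k=1$.

Finally, $\Theta_1(v_\mu(z_0))$ is constant on $\Omega$, and by Lemma \ref{L-conc} its empirical mean is within $C\sqrt\tau$ of its expectation. As $\sum_k\ell_k\le1$, inequality \eqref{basic} becomes
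\begin{equation}\label{almost}
\cE\le\eps+C\sqrt{\tau(\cE+\tau)}+C\sqrt\tau\,|\sigma(\Omega)| .
\end{equation}

\emph{Step 3: the total mass.} We claim that for every power of two $t\in[\sqrt\tau,1]$,
\begin{equation}\label{total}
|\sigma(\Omega)|\le C(t+\cE/t).
\end{equation}
Suppose first that some $z\in Z_1$ satisfies $q(z)\le q_*$ and $\bar v(z)\ge2/5$. Lemmas \ref{L-jump} (2) and \ref{L-conc} (1) give $P_n(\cJ^\pm(t))\ge ct$. So each of these sets contains some $\mu_i$ with $D_{\mu_i}\le C\cE/t$, and \eqref{shift} gives \eqref{total}.

Otherwise, each $z\in Z_1$ satisfies $q(z)>q_*$ or $\bar v(z)<2/5$. In the first case, \eqref{scale} gives $|\int f_z\,d\sigma|\le C\sqrt{\cE+\tau}$. In the second case, $\bar v\le2/5+1/100$ on $B_z\cap\Omega$ by Lemma \ref{L-grad}, so $\nu_P(B_z)=0$ and $\nu(B_z)\le C\cE$. Summing over $z$ gives \eqref{total} again.

We insert \eqref{total} into \eqref{almost}, with $t$ comparable to a sufficiently large constant times $\sqrt\tau$. This gives $\cE\le\eps+C\tau+\frac12\cE$, which proves \eqref{fast}.
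\end{proof}

\section{Minimax lower bounds}
We first show that the exponent in Theorem \ref{T-var} is optimal. The same measures will be used for Theorem \ref{T-lower} (2).

\begin{example}\label{E-cubic}
Fix a small $c_0>0$ and a nonzero smooth function $\varphi$ with compact support in the interior of $\Omega$. For $s,\theta\in[-1,1]$, put
$$\lambda_s:=(1+c_0s)\lambda,\qquad\rho_\theta:=(\mathrm{id}+\theta\nabla\varphi)_\sharp\lambda,\qquad I:=\int|\nabla\varphi|^2\,d\lambda>0 .$$
We take the $C^2$ norm of $\varphi$ less than $c_0$, and so small that $\lambda_{-|\theta|}\le\rho_\theta\le\lambda_{|\theta|}$. All these measures belong to $\cK^+$ and have smooth densities. Both paths are $Cc_0$-Lipschitz.

An optimal potential for $G(\lambda_s,\lambda)$ is $v=1$ if $s>0$, and $v=0$ if $s<0$. For $v=\frac12+2\theta\varphi$ and $x=y+\theta\nabla\varphi(y)$, the convex function $|x-\cdot|^2+v$ is minimal at $y$. So this $v$ is optimal for $G(\rho_\theta,\lambda)$, and $W(\rho_\theta,\lambda)=\theta^2I$. For each of these measures $\mu$ and its potential $v$, \eqref{G} gives
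\begin{equation}\label{subgrad}
W(\mu,\nu)\ge W(\mu,\lambda)+\int(\tfrac12-v)\,d(\nu-\lambda)\qquad\text{for all }\nu .
\end{equation}
Let $0<w\le1$. We transport along the defining maps, or use the identity when the measures are ordered, and find
\begin{equation}\label{comp}
W(\rho_\theta,\rho_w)\le(\theta-w)^2I,\qquad W(\lambda_s,\rho_w)\le W(\lambda_s,\lambda)+w^2I\,1_{\{|s|<w\}} .
\end{equation}

Let $P$ be the law of $\lambda_s$ with $s$ uniform on $[-1,1]$. It satisfies \eqref{Ch} if $c_0$ is small. The potentials have mean $1/2$, so $\nu_P=\lambda$ by \eqref{subgrad}. By \eqref{comp}, $F_P(\rho_w)-F_P(\lambda)\le w^3I$. On the other hand, $\int\varphi\,d(\rho_w-\lambda)=wI+O(w^2)$, so $\|\rho_w-\lambda\|\ge cw$ for small $w$.
\end{example}

\begin{proof}[Proof of Theorem \ref{T-lower}]
We use Le Cam's two-point method \cite[Chapter 2]{Tsy}. Suppose that two laws satisfying \eqref{Ch} have chi-square divergence at most $1/(2n)$, and that their barycenters are at distance at least $2\delta$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. So under one of the two laws, $\hat\nu$ has error at least $\delta$ with probability at least $1/4$.

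For each small $w>0$ we construct two such laws whose barycenters are at distance at least $cw$. Their divergence is at most $Cw^4$ in case (1), and at most $Cw^3$ in case (2). It then suffices to take $w=cn^{-1/4}$ and $w=cn^{-1/3}$, respectively.

(1) Since $\diam\Omega>1$, in suitable orthonormal coordinates $\Omega$ contains a cylinder $[0,R']\times Y$, where $R'>1$ and $Y$ is a ball of $\R^{d-1}$. Fix $R\in(1,R')$. Let $\zeta$ be $c_0$ times Lebesgue measure on $Y$, where $c_0\le L$ is small. (If $d=1$, it is a point mass $c_0$.) We define a path which slides a thin slab along the cylinder and then erases it:
$$\mu^s:=1_{[s,s+w]}\,dx_1\otimes\zeta\quad(0\le s\le R),\qquad\mu^s:=(R+1-s)\mu^R\quad(R\le s\le R+1).$$
This path in $\cK$ is $w|\zeta|$-Lipschitz. For $r\in[1/4,2/3]$, let
$$P^r:=r\,\delta_{\mu^0}+\frac w{R+1}\int_0^{R+1}\delta_{\mu^s}\,ds+(1-r-w)\,\delta_{\mu^{R+1}} .$$
The oscillation of a Lipschitz function $\Psi$ along the path is at most
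$$w|\zeta|\int_0^{R+1}|\nabla\Psi|(\mu^s)\,ds\le(R+1)|\zeta|\int|\nabla\Psi|\,dP^r .$$
So every $P^r$ satisfies \eqref{Ch} if $c_0$ is small.

For $y\in\R$ and $s'=\min\{s,R\}$, put
$$k_s(y):=\big(1-\dist(y,[s',s'+w])^2\big)_+,\qquad\bar k:=\frac1{R+1}\int_0^{R+1}k_s\,ds .$$
These functions are $2$-Lipschitz. Regarding them as functions of the first coordinate, we have $G(\mu^s,\nu)\le\int k_s\,d\nu$.

The maximum of $rk_0+w\bar k$ is continuous in $r$ and lies in $[r,r+w]$. So it equals $1/2$ for some $r_0\in[1/2-w,1/2]$. It is attained at a point $y_*\ge0$, and necessarily $k_0(y_*)>0$. Let $e:=\dist(y_*,[0,w])$. Comparing $y_*$ with the nearest point of $[0,w]$ gives $r_0e^2\le2we$. Hence $y_*\in[0,6w]$.

For $r\ge r_0$ and every $\nu$,
\begin{equation}\label{up}
F_{P^r}(0)-F_{P^r}(\nu)=\int G(\mu,\nu)\,dP^r(\mu)-\tfrac12|\nu|\le(r-r_0)|\nu| .
\end{equation}
So the barycenter of $P^{r_0}$ is the zero measure. Next let $\nu':=w\,\delta_{y_*}\otimes\zeta$. Transport parallel to the first axis gives
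$$G(\mu^0,\nu')\ge(1-36w^2)|\nu'|,\qquad G(\mu^s,\nu')\ge(k_s(y_*)-2w)|\nu'|\quad(s\le R).$$
The second inequality also holds for $s>R$, because then $k_s(y_*)=0$ for small $w$. Since $w\bar k(y_*)\ge1/2-r_0$, we get
$$F_{P^r}(0)-F_{P^r}(\nu')\ge(r-r_0-38w^2)|\nu'| .$$
Take $r_1:=r_0+76w^2$. Comparing with \eqref{up}, we see that the barycenter of $P^{r_1}$ has mass at least $|\nu'|/2=w|\zeta|/2$. The laws $P^{r_0}$ and $P^{r_1}$ differ only by a transfer of weight $76w^2$ between two atoms of weight at least $1/4$. So their divergence is at most $Cw^4$.

(2) With the notation of Example \ref{E-cubic}, for $r\in[0,1/2]$ let
$$P^r:=\big(\tfrac12-w\big)(\delta_{\lambda_w}+\delta_{\lambda_{-w}})+\frac12\int_{-w}^w\delta_{\lambda_s}\,ds+\frac w2\int_{-1}^1(1+r\theta)\,\delta_{\rho_\theta}\,d\theta .$$
Both paths pass through $\lambda$. Integrating along them gives
\begin{align*}
\int|\Psi-\Psi(\lambda)|\,dP^r&\le Cc_0\Big(\int_{-w}^w|\nabla\Psi|(\lambda_s)\,ds+w\int_{-1}^1|\nabla\Psi|(\rho_\theta)\,d\theta\Big)\\
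&\le Cc_0\int|\nabla\Psi|\,dP^r .
\end{align*}
So $P^r$ satisfies \eqref{Ch} if $c_0$ is small. Under $P^0$ the potentials have mean $1/2$, so the barycenter of $P^0$ is $\lambda$ by \eqref{subgrad}.

Take $r=6w$, and let $\nu$ be the barycenter of $P^r$. By \eqref{comp},
\begin{align*}
F_{P^r}(\nu)-F_{P^r}(\lambda)&\le F_{P^r}(\rho_w)-F_{P^r}(\lambda)\\
&\le w^3I+\frac{wI}2\int_{-1}^1(w^2-2\theta w)(1+r\theta)\,d\theta=-2w^3I .
\end{align*}
On the other hand, $F_{P^r}-F_{P^0}$ is $Cw^2$-Lipschitz and $\lambda$ minimizes $F_{P^0}$. So the left-hand side is at least $-Cw^2\|\nu-\lambda\|$, and hence $\|\nu-\lambda\|\ge cw$. The divergence of $P^r$ from $P^0$ is at most $wr^2=36w^3$. This completes the proof.
\end{proof}

\end{document}
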